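# Near-Optimal Policies for Reversible Deterministic POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Deterministic POMDPs whose actions permute the states and can be undone at the same cost. Their policies may need a super-polynomial number of steps, and computing their optimal cost is PSPACE-hard. We show that every solvable model of this kind, whatever its observations, has a policy of polynomial description whose cost is within a quasi-polynomial factor of optimal. Planning up to that factor is therefore NP-complete. Without inverse actions it remains PSPACE-hard even up to a factor $2^{\sqrt n}$, where $n$ is the number of states. The proof shows that finding shortest words in arbitrary permutation groups is equivalent, up to quasi-polynomial factors, to finding closest vectors in lattices. It also gives a randomized polynomial-time $2^{\tilde O(n^{1/3})}$-approximation for shortest words. The exponent $1/3$ cannot be lowered without improving on known lattice algorithms.

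## 1 Introduction

In a deterministic model with a known initial state, an optimal plan never visits a state twice and so is smaller than the model. This fails when the initial state is hidden. In Deterministic POMDPs (DET-POMDPs) the agent moves through an exponential space of beliefs, and Littman showed that deciding the existence of a policy is PSPACE-complete [19].

Bonet [6] looked for classes of DET-POMDPs that escape this bound, and found two. Models of polynomial diameter have small policies. Models whose actions are permutations without preconditions need not have small policies, yet their existence problem is also in NP, because membership in a permutation group can be tested efficiently [12]. He proposed the relation with permutation groups as a subject for further work.

The second result says nothing about cost, which is the quantity that a planner tries to minimize. Membership algorithms and the reachability lemma of Babai and Szemerédi [5] describe any element of a group by a few nested macros, much as the macro tables of Korf [17] do. They give no comparison between the cost of these macros and the optimum. The exact optimum is hard to compute [11, 14]; see [20] for recent work. There are strong bounds on the diameter of permutation groups [4, 10, 13], but they concern the worst element under the worst generators, and can be as large as $e^{(1+o(1))\sqrt{n\ln n}}$.

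In this paper we show that small description and nearly optimal cost can be achieved together, provided that actions can be undone. We also identify the computational content of the task. Finding a short word for a given permutation is a lattice problem when the actions commute. We prove that, up to quasi-polynomial factors, the general case is no harder.

Sect. 2 gives examples and Sect. 3 defines the model. Sect. 4 contains the reduction to lattices, which is the main technical result. Sect. 5 derives the complexity results, and Sect. 6 discusses what remains open.

## 2 Examples

In each example, the inverse of every action is also available.

**Counters.** There is a cycle of $p$ states for each prime $p\le x$, and one action advances all cycles. The system starts at position $0$ of an unknown cycle. If $N$ is the product of the primes and the goals are the positions $\lfloor N/2\rfloor \bmod p$, then a plan needs $\lfloor N/2\rfloor$ steps. This is essentially the construction in [6]. Repeated doubling describes the plan in $O(\log N)$ lines.

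**Shears.** Replace each cycle by a torus $\mathbb Z_p^2$, with actions $a:(u,v)\mapsto(u+1,v)$ and $b:(u,v)\mapsto(u,v+u)$. The macro $aba^{-1}b^{-1}$ adds one to $v$, so repeating it adds $d^2$ in $4d^2$ steps. The word $a^db^da^{-d}b^{-d}$ does the same in $4d$ steps. Thus the right macros depend on the scale of the task.

**Colouring.** Given an oriented graph, take a cycle of three states for each edge. The action of a vertex advances the cycles of its outgoing edges and moves back those of its incoming edges. The system starts at position $0$ of an unknown cycle, and the other positions are goals. Without observations, a plan exists iff the graph is 3-colourable, and then one step per vertex suffices.

## 3 Model and Variants

A *reversible model* consists of:

- states $S=\{1,\dots,n\}$ and goal states $T\subseteq S$,
- an initial belief $b_0$, which is a subset of $S$ or a rational distribution on $S$,
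- a set $A$ of permutations of $S$, closed under inverses and always applicable,
- an arbitrary deterministic observation function $o(i,a)$, and
- positive integer costs $c(a)=c(a^{-1})$, written in binary.

A policy must stop in a goal state from every possible initial state. The **minmax** criterion measures its worst-case cost, and the **minexp** criterion its expected cost. Goals are not assumed to be absorbing, since a permutation that fixes every goal cannot bring any other state to one.

We write $s$ for the size of the input, and call a quantity *quasi-polynomial* if it is at most $2^{(\log s)^{O(1)}}$. We set $\ell=s^2$, so that every subgroup of the symmetric group $S_n$ has order at most $2^\ell$. For $g$ in $G=\langle A\rangle$, let $|g|$ be the least cost of a word over $A$ whose product is $g$.

### 3.1 Macros and Policy Forms

A *macro* is a word given by a straight-line program. Each line is a letter, the empty word, the inverse of an earlier line, or the concatenation of two earlier lines. Its *size* is the number of lines. Its *length* and *cost* are those of the expanded word. Its permutation and cost can be computed in polynomial time, and we use the same symbol for a macro and its permutation.

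A *macro policy* is a finite tree whose nodes carry macros. At each node the agent executes the macro and ignores the observations. At a leaf it then stops. At an internal node it applies one more action and selects a child according to the observation.

A macro policy is evaluated in polynomial time by simulating it from each initial state. It is a history-dependent policy, so its cost is never below the optimal cost of the model.

### 3.2 Facts About Permutation Groups

Permutations act on the right, and $x^p=p^{-1}xp$. For a list $Z$ of permutations, $Z^{[R]}$ is the set of products of at most $R$ elements of $Z\cup Z^{-1}$. A *section* of $S_n$ is a quotient $U/N$ with $N\trianglelefteq U\le S_n$. A group is *semisimple* if it is a direct product, possibly empty, of nonabelian simple groups. We use the following known results.

**(F1)** For subgroups of $S_n$ given by generators, the following can be computed in polynomial time: orders, membership together with a macro for the member, stabilizer chains, blocks, canonical coset representatives, normal closures, derived subgroups, the least normal subgroup with semisimple quotient, and the simple factors of a semisimple section [3, 12, 16].

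**(F2)** A primitive group of degree $d$ either has order $d^{O(\log d)}$, or lies between $\mathrm{Alt}_m^r$ and $S_m\wr S_r$ with $m\ge5$ and $r\le\log_2d$ [7]. In the second case, the natural actions of the alternating factors can be computed in polynomial time [3].

**(F3)** A transitive group of degree at most $n$ has diameter $2^{(\log n)^{O(1)}}$ for every generating set, with inverses allowed [13]. A product of $r$ nonabelian simple groups, each of diameter at most $D$ for every generating set, has diameter $O(r^{O(1)}D^2)$ [4, Lemma 5.4]; see also [8].

**(F4)** The normal closure of $X$ under $\langle Z\rangle$ is generated by at most $\ell$ conjugates $x^p$ with $x\in X$ and $p\in Z^{[\ell]}$ (compare [10, Lemma 3.1]). To find them, keep adding an element of $X$, or a $Z$-conjugate of an earlier choice, as long as this enlarges the subgroup.

## 4 From Permutation Groups to Lattices

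An *abelian equation* consists of an abelian section $M$ of $S_n$ and elements $x,x_1,\dots,x_K\in M$. A solution is a vector $e\in\mathbb Z^K$ with $x=\sum_t e_tx_t$.

The solutions, if there are any, form a coset of the lattice $\Lambda$ of relations among the $x_t$. By (F1) we can compute one solution and a triangular basis of $\Lambda$. The $t$-th basis vector expresses the least positive multiple of $x_t$ that lies in $\langle x_1,\dots,x_{t-1}\rangle$. Finding a short solution is thus a closest vector problem.

A *$\gamma$-solver* is a deterministic procedure that returns a solution with $\|e\|_1\le\gamma K$ whenever there is one in $\{-1,0,1\}^K$. It will be called only on equations of size polynomial in $s$.

**Theorem 1.** *Given a $\gamma$-solver as an oracle, the following can be done in randomized polynomial time, with $Q=(\gamma s)^{(\log s)^{O(1)}}$.*

*(a) Construct a library of macros such that every $g\in G$ is a product of $O(s^2)$ of them and their inverses, of total cost at most $Q|g|$.*

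*(b) Given $g\in G$, construct a macro for $g$ of cost at most $Q|g|$.*

By (a), taking the library as the set of actions makes the diameter of the group polynomial and changes all distances by a factor of at most $Q$.

In the rest of this section, *construct* means compute in randomized polynomial time with failure probability $2^{-\Omega(s)}$. All lists, radii $R$ and inverse tolerances $1/\delta$ are polynomial in $s$. A quantity is *moderate* if it is at most $(\gamma s)^{(\log s)^{O(1)}}$. All implied constants are absolute.

We build a list of macros for each cost scale $2^j$. Deriving each list from the preceding one would lose a factor at each of polynomially many scales, which is too much. Instead we improve all the lists together while descending a normal series of polylogarithmic length.

### 4.1 Sampling

The *cube* of a list $X=(x_1,\dots,x_K)$ is $C=\{x_1^{e_1}\cdots x_K^{e_K}:e_t\in\{0,1\}\}$. Its *span* is $C^{-1}C\subseteq X^{[2K]}$. In an abelian group, the span consists of the combinations with coefficients in $\{-1,0,1\}$. Cubes come from [5], and their combination with random walks from [2].

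**Lemma 2.** *Let $\mu$ be a distribution on a group of order at most $2^\ell$. With probability at least $1-e^{-3\ell}$, the span of $\lceil8\ell/\delta\rceil$ independent samples has $\mu$-measure at least $1-\delta$.*

*Proof.* Appending an element outside the span doubles the cube, which can happen at most $\ell$ times. While the span has measure below $1-\delta$, each sample falls outside it with probability above $\delta$. The Chernoff bound gives the claim. □

An *$(R,\delta)$-walk on $Z$* is a random word $y$ over $Z\cup Z^{-1}$ with two properties. First, $y^{-1}$ has the same distribution as $y$. Second, for every $p\in Z^{[R]}$, the permutations $y$ and $yp$ are within total variation distance $\delta$. The next proof is the usual entropy argument [15].

**Lemma 3.** *There is an $(R,\delta)$-walk of polynomial length that can be sampled in polynomial time.*

*Proof.* Let $y_t=z_1\cdots z_t$ have distribution $\mu_t$, where the steps are independent and uniform over the $q=2|Z|+1$ entries of $Z$, $Z^{-1}$ and $1$. Then
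$$H(\mu_{t+1})-H(\mu_t)=I(z_{t+1};y_{t+1})=\frac1q\sum_z \mathrm{KL}(\mu_tz\,\|\,\mu_{t+1}).$$
Multiplication on the left by an independent step cannot increase mutual information. Hence these increments are non-increasing, and the one displayed is at most $\ell/t$. Pinsker's inequality, applied to $z$ and to $1$, puts $\mu_tz$ within distance $\sqrt{2q\ell/t}$ of $\mu_t$. Take $t\ge2q\ell R^2/\delta^2$ and use the triangle inequality. □

Put $R_0=128\ell$. The next lemma resets list sizes and radii, so that they do not grow during an induction.

**Lemma 4.** *Given $Z$ and $R$, we can construct a list $W$ of $32\ell$ words of polynomial length over $Z\cup Z^{-1}$ with $Z^{[R]}\subseteq W^{[R_0]}$.*

*Proof.* Sample $W$ from an $(R,1/4)$-walk. By Lemma 2, its span has measure at least $3/4$. Fix $p\in Z^{[R]}$. A fresh $y$ misses the span with probability at most $1/4$, and $yp$ misses it with probability at most $1/2$. So both lie in the span for some $y$, and $p=y^{-1}(yp)\in W^{[R_0]}$. □

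Sampling also controls all the conjugates of an element by short words.

**Lemma 5.** *Let $M=U/N$ be abelian, with $U$ and $N$ normalized by $Z$, and let $x\in M$. We can construct a list $P$ of words of polynomial length over $Z\cup Z^{-1}$ such that, for every $p\in Z^{[R]}$,*
$$x^p=\sum_{q\in P}e_q\,x^q\qquad\text{with integers } |e_q|\le16\ell .$$

*Proof.* Let $K=16\ell$ and $\delta=1/(8K)$. Let $y,y',y_0,\dots,y_K$ be independent $(R,\delta)$-walks. By Lemma 2, we can sample $P$ from the distribution of $y{y'}^{-1}$ so that the span $\Sigma$ of $(x^q)_{q\in P}$ contains $x^{y{y'}^{-1}}$ with probability at least $1-\delta$.

Fix $p$. By Lemma 2 again, with probability at least $1/3$ we have $x^{y_0}=\sum_{t=1}^K\epsilon_tx^{y_t}$ for some $\epsilon_t\in\{-1,0,1\}$. Conjugating by $y_0^{-1}p$ gives
$$x^p=\sum_{t=1}^K\epsilon_t\,x^{y_ty_0^{-1}p}.$$
Each $y_ty_0^{-1}p$ is within distance $\delta$ of $y{y'}^{-1}$. Hence the probability that one of these $K$ conjugates lies outside $\Sigma$ is at most $2\delta K=1/4$. Since $1/4<1/3$, some outcome writes $x^p$ as a signed sum of at most $K$ elements of $\Sigma$. □

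### 4.2 Compatible Normal Series

Let $A_j$ be the set of actions of cost less than $2^j$, and let $H_j=\langle A_j\rangle$ for $0\le j\le J=\ell+s$. Then $H_0=1$, and every $g\in G$ has $|g|<2^J$. We need short normal series for all the $H_j$ that respect the inclusions between them.

**Lemma 6.** *For some $h=O(\log^3n)$, we can compute in polynomial time series*
$$H_j=Y_{0,j}\ge Y_{1,j}\ge\dots\ge Y_{h,j}=1$$
*of normal subgroups of $H_j$ such that every factor is abelian or semisimple, and $Y_{i,j-1}\le Y_{i,j}$ for all $i$ and all $j\geq 1$.*

*Proof.* We first show that suitable series exist. For a group $Y$, let $N_k(Y)$ be the intersection of its normal subgroups of index at most $2^k$. Let $I_k(Y)$ be the intersection of all its subgroups of index at most $2^k$. Both are characteristic in $Y$, and both preserve inclusions between groups.

By (F2), there is $\kappa=O(\log^2n)$ such that every primitive group of degree at most $2n$ has a semisimple normal subgroup of index at most $2^\kappa$. For $H\le S_n$ put
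$$V_0=H,\qquad V_{t+1}=N_\kappa(V_t)\cap I_{t+1}(H),$$
and insert $N_1(V_t),\dots,N_\kappa(V_t)$ between $V_t$ and $V_{t+1}$. Point stabilizers have index at most $n$, so $V_t=1$ for $t=\lceil\log_2n\rceil$. We claim that every factor of this series is a direct product of simple groups, abelian or not. Recall that this class of groups is closed under normal subgroups, quotients and subdirect products.

Consider $N_k(V_t)/N_{k+1}(V_t)$. Let $N$ be a proper normal subgroup of $V_t$ of index at most $2^{k+1}$, and let $N^*/N$ be minimal normal in $V_t/N$. Then $N^*$ has index at most $2^k$, so it contains $N_k(V_t)$. The image of $N_k(V_t)$ modulo $N$ is therefore trivial or equal to $N^*/N$, which is a product of simple groups. The factor is a subdirect product of these images.

Next consider $U/V_{t+1}$, where $U=N_\kappa(V_t)$. Let $L<H$ have index at most $2^{t+1}$, and choose $L^*\le H$ in which $L$ is maximal. Then $L^*$ has index at most $2^t$, so it contains $V_t$. It acts primitively on the cosets of $L$ in $L^*$. By the choice of $\kappa$, the image of $U$ in this action is a normal subgroup of a semisimple group. The kernel on $U$ lies in $L$. Letting $L$ vary, we see that $U/V_{t+1}$ is a quotient of a subdirect product of semisimple groups. This proves the claim.

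Between consecutive terms $Y\ge Y^+$, insert $[Y,Y]Y^+$. We obtain normal series $W_i(H)$ of a common length $h=O(\log^3n)$ that preserve inclusions. The factor $W_i/W_{i+1}$ is abelian for even $i$ and semisimple for odd $i$.

The series that we compute are defined greedily. For even $i$ let $\Phi_i(Y)=[Y,Y]$. For odd $i$ let $\Phi_i(Y)$ be the least normal subgroup with semisimple quotient. Put $Y_{i,0}=1$, and let $Y_{i+1,j}$ be the normal closure in $H_j$ of
$$\Phi_i(Y_{i,j})\cup Y_{i+1,j-1}.$$
These groups are computable by (F1). They increase with $j$ by definition, and they decrease with $i$ by induction on $j$. The factors have the required form.

Finally, $Y_{i,j}\le W_i(H_j)$ by induction on $i$ and then $j$. Indeed, the image of $Y_{i,j}$ in $W_i(H_j)/W_{i+1}(H_j)$ is normal, so $\Phi_i(Y_{i,j})\le W_{i+1}(H_j)$. Also $Y_{i+1,j-1}\le W_{i+1}(H_{j-1})\le W_{i+1}(H_j)$. Hence $Y_{h,j}=1$. □

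### 4.3 Semisimple Factors

Semisimple factors need no oracle. It is enough to make (F3) constructive.

**Lemma 7.** *Let a list $X$ generate a semisimple section $M=U/N$ of $S_n$. We can construct:*

*(a) a list $W$ of macros of moderate length over $X$ such that $W^{[R_0]}$ maps onto $M$;*

*(b) a deterministic polynomial-time procedure that expresses any element of $M$ by a macro of moderate length over $X$.*

*Proof.* Let $\Gamma$ be a simple factor of $M$. In a stabilizer chain of $U$, take the first term whose image in $\Gamma$ is proper. This image has index at most $n$. The action on its cosets represents $\Gamma$ as a transitive group of degree at most $n$, and passing to blocks makes the action primitive. By (F3), $M$ has diameter at most $D=2^{(\log n)^{O(1)}}$.

(a) Starting from $X$, apply Lemma 4 repeatedly with $R=2R_0$. After $t$ rounds the list $W$ satisfies $X^{[2^t]}\subseteq W^{[R_0]}$, and its macros have length $s^{O(t)}$. Stop at $t=\lceil\log_2D\rceil$.

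(b) An $(R_0,\delta)$-walk on $W$ is within distance $\delta$ of each of its translates in $M$, and hence of their average, the uniform distribution. We can thus sample almost uniform elements with macros of moderate length. Take $\delta$ to be a sufficiently small inverse polynomial.

Suppose first that $M$ is simple. By (F2) there are two cases.

If $|M|=n^{O(\log n)}$, a strictly decreasing stabilizer chain has $O(\log^2n)$ terms, with indices at most $n$. A sampler for one term yields representatives of all cosets of the next. Dividing a fresh sample by its representative gives a sampler for the next term. This at most doubles the length and does not increase the distance from uniform. Every element is a product of one representative from each level.

Otherwise $M=\mathrm{Alt}_m$, and we have its natural action. Let $q$ be the largest integer at most $m-3$ that is coprime to $6$. A fraction $\Omega(1/m)$ of the elements consist of a 3-cycle, a $q$-cycle and at most three other points, all fixed. The $q$-th power of such an element is a 3-cycle. Polynomially many random conjugates of it include all 3-cycles, and every element is a product of at most $m$ of those.

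Now let $M=\Gamma_1\times\dots\times\Gamma_r$. We isolate the factors by commutators, as in [4, 8]. The simple case lets us cancel the $\Gamma_t$-coordinate of a sample. This gives almost uniform elements, and hence generators, of $M_t=\prod_{u\ne t}\Gamma_u$.

For normal subgroups $B,B'$ of $M$ we have $B\cap B'=[B,B']$, which is the normal closure of the commutators of their generators. By (F4), generators of length at most $L$ for $B$ and $B'$ give at most $\ell$ generators of length at most $4L+2\ell$ for the intersection. A balanced tree of intersections thus gives generators of moderate length for each $\Gamma_u=\bigcap_{t\ne u}M_t$. Apply the simple case to these generators, and multiply the results over $u$. □

### 4.4 Decoding Random Words

This is the only place where the solver is used. In the next two lemmas, $\langle Z\rangle=G_0\ge\dots\ge G_i$ is any given series of normal subgroups, with $i=O(\log^3n)$ and with abelian or semisimple factors.

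**Lemma 8.** *Let $y$ be a walk on $Z$ from Lemma 3. We can construct a deterministic polynomial-time procedure $\nu$ that, on input $g\in G_0$, either fails or returns a macro $\nu(g)\in gG_i$ of moderate length over $Z$. Its output depends only on the coset $gG_i$, and it succeeds on $y$ with probability at least $7/8$.*

*Proof.* We construct such a procedure $\nu_t$ for each $G_t$, starting from the empty word $\nu_0$. Given $\nu_t$, define the residue $\rho_t(g)=\nu_t(g)^{-1}g\in G_t$, and set it to $1$ if $\nu_t$ fails.

Draw $K$ samples of $\rho_t(y)$, where $K$ is given by Lemma 2 for $\delta=1/(8i)$. We know a word for each sampled $y$, so we know a macro for each sampled residue. Its length is at most $L+L_t$, where $L$ is the length of the walk and $L_t$ bounds the lengths returned by $\nu_t$.

On input $g$, the procedure $\nu_{t+1}$ runs $\nu_t$ once and fails if it fails. It then takes the canonical representative of $\rho_t(g)G_{t+1}$ and tries to express it modulo $G_{t+1}$:

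- If $G_t/G_{t+1}$ is abelian, it calls the solver with the sampled residues. It accepts a correct solution of norm at most $\gamma K$.
- If $G_t/G_{t+1}$ is semisimple, so is the image in it of the normal closure of the sampled residues in $G_0$. If the representative lies in this image, the procedure expresses it using (F4) and Lemma 7(b).

It appends the resulting macro to $\nu_t(g)$, or fails if it found none.

The output depends only on $gG_{t+1}$. The new step succeeds whenever $\rho_t(g)$ is in the span of the samples, so the failure probability on $y$ grows by at most $\delta$. The quantity $L+L_t$ grows by a moderate factor at each of the $i$ steps, and so remains moderate. Running times and macro sizes grow additively. □

Decoding lets us capture every short relation modulo $G_i$.

**Lemma 9.** *Given $R$, we can construct a list $X\subseteq G_i$ of $64\ell$ macros of moderate length over $Z$ such that $Z^{[R]}\cap G_i\subseteq X^{[256\ell]}$.*

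*Proof.* Apply Lemma 8 to an $(R,1/8)$-walk $y$. Let $X$ consist of $64\ell$ samples of the residue $\rho(y)$, defined as above for $\nu$. Call $g$ *good* if $\nu$ succeeds on $g$ and $\rho(g)$ is in the span of $X$. By Lemma 2, $y$ is good with probability at least $3/4$.

Let $\tau\in Z^{[R]}\cap G_i$. Then $y\tau$ is good with probability at least $5/8$, so both are good for some $y$. They lie in the same coset of $G_i$, and thus $\nu(y\tau)=\nu(y)$. Therefore $\tau=\rho(y)^{-1}\rho(y\tau)$, a product of two elements of the span. □

### 4.5 The Library

*Proof of Theorem 1.* Take the series of Lemma 6. For $i=0,\dots,h$ we construct lists $Z_0,\dots,Z_J$ with the following property.

> $(P_i)$ The list $Z_j\subseteq H_j$ consists of $A_j$ and at most $32\ell$ other macros, all of cost at most $\lambda_i2^j$. Every $g$ with $|g|<2^j$ is congruent modulo $Y_{i,j}$ to an element of $Z_j^{[R_0]}$.

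For $i=0$ take $Z_j=A_j$ and $\lambda_0=1$. We show how to pass to $(P_{i+1})$ with $\lambda_{i+1}/\lambda_i$ moderate.

For each $j\ge1$, apply Lemma 9 to the generators $Z_{j-1}\cup Z_j$ of $H_j$, the series $Y_{0,j}\ge\dots\ge Y_{i,j}$, and $R=3R_0+1$. This gives a list $X_j\subseteq Y_{i,j}$ whose macros cost at most a moderate multiple of $\lambda_i2^j$.

**Cutting a word into relations.** Fix a scale $k$ and any word $w$ of cost less than $2^k$. This word is used only in the analysis. We subdivide it dyadically, as one does when filling a loop with triangles.

A word of cost less than $2^j$ can be written $w'aw''$, where $w'$ and $w''$ cost less than $2^{j-1}$ and $a$ is empty or in $A_j$. To see this, take $w'$ to be the longest prefix of cost less than $2^{j-1}$. Repeating the split gives a binary tree with $2^{k-j}$ nodes at level $j$. Each such node $v$ carries a factor $w_v$ of $w$ of cost less than $2^j$. The factors at level $0$ are empty.

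For $v$ at level $j$, choose $u_v\in Z_j^{[R_0]}$ congruent to $w_v$ modulo $Y_{i,j}$. If $w_v=w_{v'}aw_{v''}$, put
$$\tau_v=u_{v'}\,a\,u_{v''}\,u_v^{-1}.$$
Since $Y_{i,j-1}\le Y_{i,j}$, we have $\tau_v\in Y_{i,j}$. Lemma 9 then gives $\tau_v\in X_j^{[256\ell]}$.

The errors $d_v=w_vu_v^{-1}$ are trivial at level $0$, and satisfy
$$d_v=(w_{v'}a)\,d_{v''}\,(w_{v'}a)^{-1}\;d_{v'}\;\tau_v .$$
Unfolding this identity gives
$$w=d\,u,\qquad u\in Z_k^{[R_0]},\qquad d=\prod_v p_v\tau_vp_v^{-1}. \tag{1}$$
Here $v$ runs over the internal nodes in a suitable order, and $p_v$ is the prefix of $w$ that precedes $w_v$.

Every factor of $d$ lies in $Y_{i,k}$. We now construct a list $W$, independent of $w$, such that the image of $d$ in $M=Y_{i,k}/Y_{i+1,k}$ is a product of polynomially many elements of $W\cup W^{-1}$. Its macros will cost at most a moderate multiple of $\lambda_i2^k$.

**The semisimple case.** By (1), $d$ lies in the normal closure of $X_1\cup\dots\cup X_k$ in $H_k$. The image of this closure in $M$ is semisimple. Obtain generators for it from (F4), conjugating by words over $A_k$, and let $W$ be the list of Lemma 7(a).

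**The abelian case.** Conjugation by $Y_{i,k}$ is trivial on $M$, and $|p_v^{-1}|<2^k$. So by $(P_i)$, each $p_v^{-1}$ acts on $M$ as some element of $Z_k^{[R_0]}$.

For each $j\le k$ and $x\in X_j$, apply Lemma 5 to $Z_k$ and $R_0$, obtaining a list $P_x$. Since there are $2^{k-j}$ nodes at level $j$, equation (1) gives, in $M$,
$$d=\sum_{j=1}^k\ \sum_{x\in X_j}\ \sum_{q\in P_x}e_{j,x,q}\,x^q,\qquad |e_{j,x,q}|\le 2^{k-j}\cdot256\ell\cdot16\ell .$$
Let $W$ consist of the macros
$$q^{-1}x^{2^b}q\qquad(1\le j\le k,\ \ x\in X_j,\ \ q\in P_x,\ \ 0\le b\le k-j).$$
Such a macro costs at most $2\,\mathrm{cost}(q)+2^{k-j}\mathrm{cost}(x)$, which is a moderate multiple of $\lambda_i2^k$. The conjugator is paid for only twice, however often $x$ is repeated.

Divide $|e_{j,x,q}|$ by $2^{k-j}$ and expand the remainder in binary. This writes each term of the sum with at most $2^{12}\ell^2+J$ elements of $W\cup W^{-1}$. There are polynomially many terms, as required.

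**Completing the induction.** In both cases, $w$ is congruent modulo $Y_{i+1,k}$ to an element of $(W\cup Z_k)^{[R]}$, where $R$ and $|W|$ are bounded by polynomials that do not depend on $i$. Apply Lemma 4 and add $A_k$. Doing this for every $k$, always from the old lists, gives $(P_{i+1})$.

As $h=O(\log^3n)$, the final $\lambda_h$ is moderate. Each stage adds polynomially many lines to one shared straight-line program.

For (a), let $g\ne1$ and choose $j$ with $|g|<2^j\le2|g|$. Since $Y_{h,j}=1$, we have $g\in Z_j^{[R_0]}$, at cost at most $2R_0\lambda_h|g|$.

For (b), apply Lemma 8 to an $(R_0,1/8)$-walk $y$ on $Z_j$ and the whole series of $H_j$. With probability at least $3/4$ the procedure succeeds on $yg$. Then $y^{-1}\nu(yg)$ is a macro for $g$ of moderate length over $Z_j$. The algorithm makes $s$ attempts for every $j$ with $g\in H_j$, and returns the cheapest result. □

## 5 Complexity

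Bonet showed that policy existence for permutation models is in NP [6, Theorem 8]. We now obtain results about cost:

- reversible models have small near-optimal policies, and approximating their optimal cost is NP-complete;
- the problem becomes PSPACE-hard if either the approximation or the inverses are dropped;
- reaching a prescribed permutation at near-optimal cost is equivalent to a lattice problem.

**Theorem 10.** *There is a quasi-polynomial $Q(s)$ such that every solvable reversible model has, under either criterion, a macro policy of polynomial size whose cost is at most $Q(s)$ times the optimum.*

*Proof.* Apply Theorem 1(b) with a solver that returns shortest solutions. Its running time is irrelevant here. We conclude that every $g\in G$ has a macro of polynomial size and cost at most $Q(s)|g|$.

Unfold an optimal policy into its tree of histories. Each initial state determines one execution, so there are at most $n$ leaves and fewer than $2n$ maximal stretches without branching. Each stretch is a word, followed either by termination or by an action that has several possible observations.

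Replace each of these words by a macro for the same permutation, as above. From every initial state, the new policy is in the same state as the old one at the end of each stretch. It therefore takes the same branches and reaches the same goal. The cost of every execution grows by a factor of at most $Q(s)$. □

**Corollary 11.** *Given a reversible model and a bound $\theta$, distinguishing optimal cost at most $\theta$ from optimal cost above $Q(s)\theta$ is an NP-complete promise problem, under either criterion.*

*Proof.* For inclusion, guess and evaluate a macro policy of cost at most $Q(s)\theta$. The Colouring example gives hardness, with $\theta$ the number of vertices. □

**Theorem 12.** *Consider solvable unobservable models with unit costs, whose actions are permutations without preconditions.*

*(a) Approximating the optimal cost within a factor $2^{\sqrt n}$ is PSPACE-hard.*

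*(b) Computing it exactly is PSPACE-hard even for reversible models.*

*Proof.* Jerrum [14] proved it PSPACE-complete to decide whether a permutation $g$ of $m$ points is a product of at most $L$ given generators, where $L$ is in binary. We may assume that $L\geq1$ and that $g$ lies in the generated group.

Take $m$ copies of the points. In copy $t$, let $t$ be a possible initial state and let its image under $g$ be the goal. Add a cycle for each prime $p\le x$, with initial position $0$ and goal $L\bmod p$. Each generator, and also the identity, gives an action that applies it to every copy and advances every cycle.

Let $N$ be the product of the primes. A word is a plan iff its product is $g$ and its length is congruent to $L$ modulo $N$. Padding with the identity shows that a plan exists. The optimal cost is $L$ on positive instances and exceeds $N$ on negative ones. For a large enough polynomial $x$, we have $n=O(x^2/\log x)$ and $N/L\ge2^{x/2}>2^{\sqrt n}$. This proves (a).

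For (b), add the inverse actions. Since $N>2L$, a plan of length at most $L$ must consist of exactly $L$ forward steps. □

### 5.1 Shortest Words and Closest Vectors

We compare two search problems.

SHORTEST WORD: given reversible actions $A$, their costs, and $g\in\langle A\rangle$, find a macro for $g$ of least cost.

CLOSEST VECTOR (CVP): given a nonsingular $B\in\mathbb Z^{r\times r}$ and $t\in\mathbb Z^r$, find $z\in\mathbb Z^r$ that minimizes $\|t-Bz\|_1$.

In Littman's representation of beliefs by tables, the first problem asks for the cheapest way to reach a given table on all the states. In both problems, quasi-polynomial refers to the size of the input.

**Theorem 13.** *SHORTEST WORD has a randomized polynomial-time algorithm with a quasi-polynomial approximation factor iff CVP has one.*

*Proof.* An approximation algorithm for CVP gives a solver with quasi-polynomial $\gamma$. If it is randomized, repeat it and keep the best answer, so that one random string works with high probability for all queries of the relevant size. Then fix that string and apply Theorem 1(b).

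For the converse, let $\beta$ be the largest $\ell_1$-norm of a column of $B$. Multiply consecutive primes until their product $N$ is at least $r\beta$. Using one cycle for each coordinate and prime, $\mathbb Z_N^r$ acts faithfully on
$$n=O\big(r\log^2(2r\beta)\big) \tag{2}$$
points. Round entries to nearest integers to obtain
$$C=NB^{-1}+E,\qquad g=NB^{-1}t+\eta ,$$
where the entries of $E$ and $\eta$ have absolute value at most $1/2$. The actions are the columns of $C$, the unit vectors, and their negatives, all of cost one. The target is $g\bmod N$.

Let $D$ be the optimal distance. The case $D=0$ is solved by linear algebra, so assume $D\ge1$. If $x=t-Bz$ has norm $D$, then $y=g-Nz-Cx=\eta-Ex$ is an integer vector of norm at most $rD$. Hence $|g|\le(r+1)D$.

Conversely, from a macro of length $L$ for $g$ we compute integer vectors $x,y,z$ with $\|x\|_1+\|y\|_1\le L$ and $Cx+y=g-Nz$. Then
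$$t-Bz=x+\frac1N B(Ex+y-\eta),$$
and the right side has norm at most $L+\beta r(L+1)/N\le2L+1$. An approximation factor $\alpha$ for words thus gives a factor $O(r\alpha)$ for CVP. □

The lattices that arise in Theorem 1 are special enough to give an unconditional algorithm. The proof uses the fact that LLL reduction performs better on integer lattices of small determinant; compare [9].

**Theorem 14.** *SHORTEST WORD can be approximated in randomized polynomial time within a factor $2^{n^{1/3}(\log s)^{O(1)}}$.*

*For fixed $0<\varepsilon<1/3$, a factor $2^{n^{1/3-\varepsilon}}$, even for commuting actions of unit cost, would give a randomized polynomial-time $2^{O(r^{1-3\varepsilon})}$-approximation for CVP on bases with $O(r)$-bit entries.*

No such algorithm for CVP is known.

*Proof.* The second claim follows from (2), which gives $n=O(r^3)$.

For the first, refine the series used in Lemma 8 by splitting each abelian factor in two. One part involves the primes up to $n^{1/3}$, and the other the larger primes. It suffices to give a polynomial-time solver with $\gamma=s^{O(1)}2^{O(n^{1/3}\log n)}$ for each kind of section $M=U/N$.

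*Small primes.* A prime power that divides the order of a permutation is at most $n$. So $M$ has exponent at most $n^{n^{1/3}}$. Take any solution and reduce it modulo the exponent.

*Large primes.* We first bound $|M|$. Choose $P\le U$ minimal with $PN=U$. Then $P\cap N$ lies in the Frattini subgroup of $P$, so $P$ is nilpotent and involves only primes that divide $|M|$.

On an orbit of size $d$, the group induced by $P$ is the direct product of its Sylow subgroups. These act faithfully on sets of sizes $d_p$ with $\prod_pd_p=d$. The nontrivial ones satisfy $\sum_pd_p\le d$, and have order at most $p^{d_p/(p-1)}$. Summing over primes and orbits gives
$$\log_2|M|\le2n^{2/3}\log_2n .$$

Let $m=\lceil\sqrt{\log_2|M|}\,\rceil$, where we may assume $M\ne1$. Run LLL [18] on the triangular basis of the relation lattice. Initially, the lattice spanned by any prefix of the basis has determinant at most $|M|$. LLL never increases these determinants, and they remain at least $1$ because the vectors are integral.

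Let $f_t$ be the binary logarithm of the norm of the $t$-th Gram–Schmidt vector of the result. Then $f_{t+1}\ge f_t-1/2$, and every sum of consecutive $f_t$ lies in $[-m^2,m^2]$.

We claim that $f_a-f_b\le3m$ whenever $a\le b$. This is clear if $b-a\le m$. Otherwise, averaging the $m$ terms that start at $a$ gives $f_a\le3m/2$, and averaging the $m$ terms that end at $b$ gives $f_b\ge-3m/2$.

Now apply the nearest-plane algorithm [1]. Let $D$ be the optimal Euclidean distance. If the answer is not optimal, let $b$ be the largest index at which its coefficients differ from those of a closest vector. Then $D\ge2^{f_b}/2$, and the squared distance of the answer is at most
$$D^2+\tfrac14\sum_{a\le b}4^{f_a}\le(1+K2^{6m})D^2 .$$
Passing to the $\ell_1$-norm loses only a polynomial factor. This gives the required solver. □

The conditions on diameter in [6] are only sufficient. The same algorithms give a two-sided estimate of $\operatorname{diam}(G)=\max_g|g|$. For an unobservable model with unit costs, this number bounds the diameter of the model. The two are equal when the initial distribution gives distinct probabilities to all states.

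**Corollary 15.** *The diameter of $G$ can be estimated in randomized polynomial time within a factor $2^{n^{1/3}(\log s)^{O(1)}}$. With an oracle that approximates CVP within a quasi-polynomial factor, it can be estimated within a quasi-polynomial factor.*

*Proof.* At most half of the elements have $|g|<\operatorname{diam}(G)/2$, since otherwise every element would be a product of two of them. Draw $s$ uniform elements using a stabilizer chain, find a macro for each, and return twice the largest cost. □

## 6 Discussion

For reversible models, the drop from PSPACE to NP that Bonet found for policy existence extends to near-optimal planning. It holds for all observation functions, both criteria and arbitrary action costs, with no assumption on the diameter. Up to quasi-polynomial factors, the task separates into two parts. The first is to choose the branching actions and the permutations between them, which is a search in NP. The second is to realize each permutation cheaply, which is equivalent to CVP.

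Several questions remain. We do not know whether the factor in Theorem 10 can be made polynomial. Our proof loses a quasi-polynomial factor both in the depth of the normal series and in (F3), where a polynomial bound is a long-standing conjecture. Like (F3), the proof depends on the classification of finite simple groups. The polynomial-time algorithms take a permutation as their target. General goal sets are NP-hard, but the case of a prescribed final belief is left open. Finally, the polynomials in the construction are large, and it remains to be seen whether sampled libraries of this kind can help AND/OR search in practice.
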